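# A Short Proof of a Truthful FPTAS Mechanism for Emergency Demand Response in Colocation Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In emergency demand response, the operator of a colocation data center buys energy reductions from its tenants and covers any shortfall from backup storage. The main theorem of Chen et al. (INFOCOM 2019) gives a deterministic truthful FPTAS for this problem, for single-minded tenants whose sizes and costs are both private. We give a short, self-contained proof of that theorem. Our mechanism adds up the bids in floating-point arithmetic and minimizes the resulting social cost exactly, by one dynamic program. The rounding rule does not depend on the bids, so monotonicity is immediate. We assume that each cost is zero or at least one, which includes the integer costs of the original setting. The approximation ratio is $1+\epsilon$. The allocation and the exact critical payments take a number of arithmetic operations polynomial in $n$, $1/\epsilon$ and $\log c_{\max}$, where $n$ is the number of tenants and $c_{\max}$ is the largest declared cost.

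**Index Terms:** Emergency Demand Response; Knapsack Problem; Mechanism Design; Monotone Algorithm; FPTAS

## I. Introduction

When a power grid is in danger, a large consumer may have to shed a prescribed amount of load at short notice. This is difficult for the operator of a colocation data center, because the servers belong to its tenants. The operator can use expensive backup energy storage (BES), or it can pay tenants to consume less. Only a tenant knows how much it can save and at what cost. The operator therefore needs a reverse auction in which honest bidding is a dominant strategy.

This mechanism design problem is called MEDR. Its optimization version is NP-hard, which rules out an efficient VCG mechanism unless P = NP. Zhang et al. [2] gave a randomized 2-approximation that is truthful in expectation. Chen et al. [1, Theorem 3] then gave a deterministic truthful FPTAS.

The challenge lies in the rounding. The usual knapsack FPTAS rounds all bids to a common scale derived from the input. A tenant who improves its bid may change that scale, and may lose as a result. Chen et al., following Briest, Krysta and Vöcking [3], solve a rounded instance at each of many scales. They combine the answers through the theory of bitonic algorithms [4]. For forward auctions, Babaioff, Dobzinski and Ron [5] use a single scale, and add rewards that compensate a bidder when the scale changes.

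Our contribution is a proof in which no scale is chosen. We round *partial sums* to a fixed, roughly geometric grid, a device used by Erlebach, Kellerer and Pferschy [6] for knapsack problems without incentives. Our observation is that the resulting dynamic program *exactly* minimizes a score with two properties:

- The score of a set depends only on the bids of its members.
- The score cannot rise when one of those bids improves.

These properties give monotonicity directly, with no bitonicity, composition theorem or rewards. We recover the whole theorem of [1], including private sizes and payments, for costs that are zero or at least one, and in particular for integer costs. The proof invokes no external result.

Section II states the problem, and Section III proves the theorem. Sections IV and V discuss number lengths and speed. Section VI reviews related works, and Section VII concludes.

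## II. Problem Statement

We use the model of [1]. The set of tenants is $[n]=\{1,\dots,n\}$. Three numbers are public: the reduction target $W\ge0$, the unit cost $\alpha\ge0$ of BES, and the power usage effectiveness $\gamma>0$.

Tenant $i$ has a private type $(e_i,c_i)$, meaning that it can save $e_i$ units of energy at cost $c_i$. It submits a bid $(s_i,b_i)$. We write $B$ for the profile of bids and $B_{-i}$ for the bids of the other tenants.

Sizes are nonnegative. Costs, whether true or declared, lie in $\{0\}\cup[1,\infty)$. This includes the setting of [1], whose dynamic program is indexed by nonnegative integer costs. Let $c_{\max}=\max_i b_i$.

A mechanism selects a set of winners and pays them. Tenants are *single-minded*: a winner must deliver its declared size $s_i$, which costs it $c_i$ if $s_i\le e_i$ and $\infty$ otherwise. A winner's utility is its payment minus this cost. A loser is paid nothing and has utility $0$.

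For $S\subseteq[n]$, write $s(S)=\sum_{i\in S}s_i$ and $b(S)=\sum_{i\in S}b_i$. If $S$ is the set of winners, BES covers the rest of the target at cost
$$h(S)=\alpha\max\{W-\gamma s(S),\,0\}.$$
Note that $h(S)$ is a nonnegative, nonincreasing function of $s(S)$. Under truthful bids, the *social cost* is
$$\mathcal C(S)=b(S)+h(S).$$
A mechanism has approximation ratio $\rho$ if its set of winners $S$ always satisfies $\mathcal C(S)\le\rho\min_{T\subseteq[n]}\mathcal C(T)$.

**Definition 1 (Truthfulness).** A mechanism is *truthful* if, for every $i$ and every $B_{-i}$, the bid $(e_i,c_i)$ maximizes the utility of tenant $i$.

**Definition 2 (Individual rationality).** A mechanism is *individually rational* if a tenant that bids its type never has negative utility.

As in the bounds of [1], arithmetic operations, comparisons and roundings have unit cost. Section IV treats bit complexity.

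## III. Approximated Truthful Mechanism

It suffices to consider $0<\epsilon\le1$. Let $m$ be the least power of two with $m\ge4n/\epsilon$.

### A. Dynamic Programming Model

The *grid* consists of $0$ and the floating-point numbers
$$2^k(1+a/m),\qquad k=0,1,2,\dots,\quad a=0,1,\dots,m-1.$$
Let $r(x)$ be the least grid point that is at least $x$. Each interval $[2^k,2^{k+1})$ with $k\ge0$ contains $m$ equally spaced grid points, which gives two facts.

- **(G1)** The map $r$ is nondecreasing, and $x\le r(x)\le(1+1/m)x$ whenever $x=0$ or $x\ge1$.
- **(G2)** For $x,\lambda\ge1$, the interval $[x,\lambda x]$ contains at most $m\log_2(4\lambda)$ grid points.

Let $F(S)$ be the floating-point sum of the bids in $S$, taken in order of index:
$$F(\emptyset)=0,\qquad F(S\cup\{j\})=r\big(F(S)+r(b_j)\big)\quad\text{for }S\subseteq[j-1].\tag{1}$$
By (G1) and induction on $|S|$, we have $b(S)\le F(S)\le(1+1/m)^{|S|+1}b(S)$. Since $(1+1/m)^{n+1}\le e^{\epsilon/2}\le1+\epsilon$, it follows that
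$$b(S)\le F(S)\le(1+\epsilon)\,b(S)\le 2\,b(S).\tag{2}$$

Define the *score* and the *tie-breaker* of $S$ by
$$G(S)=F(S)+h(S),\qquad \tau(S)=\Big(-s(S),\ \sum_{j\in S}2^j\Big).$$
The *key* of $S$ is $(G(S),\tau(S))$. Tuples are compared lexicographically, and distinct sets have distinct keys.

**Allocation rule.** The set of winners $A(B)$ is the subset of $[n]$ with the least key.

> **Algorithm 1: Computing $A(B)$**
>
> 1. Set $L\leftarrow\{\emptyset\}$.
> 2. For $j=1,\dots,n$:
>    - set $L\leftarrow L\cup\{S\cup\{j\}:S\in L\}$;
>    - among sets in $L$ with the same value of $F$, keep only the one with the least $\tau$.
> 3. Return the set in $L$ with the least key.

**Theorem 1.** *Algorithm 1 returns $A(B)$ in $O(n^3\log(2n)/\epsilon)$ operations, however large the bids are.*

*Proof.* Let $S^*=A(B)$. We show by induction that $P=S^*\cap[j]$ is in $L$ after round $j$. This is clear for $j=0$. For $j\ge1$, the induction hypothesis puts $P$ in $L$ before the pruning step.

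Suppose that $P$ is discarded. Then some $Q\subseteq[j]$ has $F(Q)=F(P)$ and $\tau(Q)<\tau(P)$. Put $T=Q\cup(S^*\setminus[j])$. By (1), $F(T)=F(S^*)$, because the same additions are applied to the same starting value. Since $\tau$ is additive over disjoint unions, $\tau(T)<\tau(S^*)$. In particular $s(T)\ge s(S^*)$, so $h(T)\le h(S^*)$. Thus $T$ has a smaller key than $S^*$, a contradiction. Hence $S^*$ survives round $n$ and is returned.

If $F(S)\ne0$ and $b_i$ is the largest declared cost in $S$, then $b_i\ge1$, and $F(S)\in[b_i,2nb_i]$ by (2). By (G2), $F$ therefore takes at most $1+nm\log_2(8n)$ values. Store each set as its values of $F$ and $\tau$, the latter of which encodes the set, and keep $L$ sorted by $F$. Adding $j$ preserves this order by (G1), so each of the $n$ rounds is a linear-time merge. The bound follows from $m=O(n/\epsilon)$. $\square$

### B. Monotone FPTAS Model

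**Lemma 1.** *The rule $A$ has approximation ratio $1+\epsilon$.*

*Proof.* For every $T\subseteq[n]$, inequality (2) and $h\ge0$ give
$$\mathcal C(A(B))\le G(A(B))\le G(T)\le(1+\epsilon)\,\mathcal C(T).\qquad\square$$

#### 1) Monotone

**Definition 3 (Monotone).** An allocation rule is *monotone* if, with $B_{-i}$ fixed, a tenant that wins with $(s_i,b_i)$ also wins with every bid $(s_i',b_i')$ satisfying $s_i'\ge s_i$ and $b_i'\le b_i$.

**Lemma 2.** *The rule $A$ is monotone.*

*Proof.* Let $i\in S^*=A(B)$, and improve the bid of $i$ as in Definition 3. Since $r$ is nondecreasing, $F(S^*)$ does not increase. Neither does $h(S^*)$ or $\tau(S^*)$. The keys of sets that omit $i$ do not change. So $S^*$ still has a smaller key than all of these sets, and the new minimizer contains $i$. $\square$

#### 2) Payment

**Definition 4 (Critical payment).** Fix $B_{-i}$. Let $\theta_i(s)$ be the supremum of the costs $b$ for which the bid $(s,b)$ wins, with $\theta_i(s)=-\infty$ if there is no such cost. A winner $i$ is paid $\theta_i(s_i)$.

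> **Algorithm 2: Payment of a winner $i$**
>
> 1. Set $H\leftarrow\sum_{j\ne i}b_j$ and $\Delta\leftarrow h([n]\setminus\{i\})-h([n])$.
> 2. Let $z$ be the largest grid point that is at most $\Delta+2H$.
> 3. While $i\notin A((s_i,z),B_{-i})$, replace $z$ by the next smaller grid point.
> 4. Return $z$.

**Lemma 3.** *Let $i$ be a winner. Then a bid $(s_i,b)$ wins if and only if $b\le\theta_i(s_i)$. Algorithm 2 returns $\theta_i(s_i)$ after at most $1+m\log_2(8+16H)$ calls to Algorithm 1.*

*Proof.* Let $S$ be the set of winners when $i$ bids $(s_i,z)$. By (2) and the minimality of $G(S)$,
$$z+h([n])\le G(S)\le G([n]\setminus\{i\})\le 2H+h([n]\setminus\{i\})\qquad\text{if }i\in S,$$
$$h([n]\setminus\{i\})\le G(S)\le G([n])\le 2(z+H)+h([n])\qquad\text{if }i\notin S.$$
So every winning cost satisfies $z\le\Delta+2H$, and every losing cost satisfies $\Delta\le2(z+H)$.

The rule $A$ sees a declared cost $b$ only through $r(b)$. Hence the grid point $r(b_i)$ wins, and by the first bound there is a largest winning grid point $\theta$. By Lemma 2, a cost $b$ wins exactly when $r(b)\le\theta$, that is, when $b\le\theta$. Thus $\theta=\theta_i(s_i)$, and Algorithm 2 stops at $\theta$.

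If any test fails, let $x$ be the last grid point that fails. Then $x>\theta\ge0$, so $x\ge1$. The second bound gives $\Delta+2H\le2x+4H\le(2+4H)x$. All failed tests therefore lie in $[x,(2+4H)x]$, and (G2) bounds their number. $\square$

We can now prove the main theorem of [1].

**Theorem 2.** *Consider MEDR with single-minded tenants, private nonnegative sizes, and private costs in $\{0\}\cup[1,\infty)$. For every $0<\epsilon\le1$, the rule $A$ with critical payments is a deterministic, truthful and individually rational mechanism with approximation ratio $1+\epsilon$. Its total running time, including all payments, is polynomial in $n$, $1/\epsilon$ and $\log c_{\max}$.*

*Proof.* Fix $i$ and $B_{-i}$. By Lemma 2, $\theta_i(s)$ is nondecreasing in $s$. By Lemma 3, the truthful bid has utility
$$\max\{\theta_i(e_i)-c_i,\,0\}\ge0.$$
This formula also holds when $\theta_i(e_i)=-\infty$, since the truthful bid then loses.

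Now consider any bid $(s,b)$. If it loses, its utility is $0$. If it wins with $s>e_i$, its utility is $-\infty$. If it wins with $s\le e_i$, its utility is $\theta_i(s)-c_i\le\theta_i(e_i)-c_i$. So the mechanism is truthful and individually rational.

Lemma 1 gives the approximation ratio. Since $H\le nc_{\max}$, Theorem 1 and Lemma 3 bound the total number of operations by
$$O\big(\epsilon^{-2}n^5\log(2n)\log(2+nc_{\max})\big).\qquad\square$$

## IV. Implementation

For $x\ge1$, computing $r(x)$ means rounding $x$ upward to $1+\log_2m$ significant binary digits. Sizes and BES costs are never rounded.

Suppose that the input is rational. Every grid point that occurs in either algorithm is a multiple of $1/m$, and by (2) it is at most $2(\alpha W+3nc_{\max})$. Every total size is a subset sum of the declared sizes, and the last coordinate of $\tau$ has at most $n+1$ bits. All numbers thus have polynomial length. The bit complexity of the mechanism is therefore polynomial in the input length and $1/\epsilon$.

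## V. Performance Evaluation

We report no experiments, but record two refinements of the worst-case bounds. Neither is needed for Theorem 2.

*1) Allocation.* On the submitted bids, every nonzero value of $F$ lies in $[1,2nc_{\max}]$. By (G2), Algorithm 1 then also runs in $O(n^2\log(2+nc_{\max})/\epsilon)$ operations. The bound stated in [1] for the allocation is $O(n^3\log c_{\max}/\epsilon)$.

*2) Payment.* Algorithm 2 uses a linear scan for simplicity. By Lemma 2, one may instead step down by $1,2,4,\dots$ grid positions, never going below $0$, until the tenant wins, and then bisect. This takes $O(\log(m\log_2(8+16H)))$ calls to Algorithm 1 per winner.

## VI. Related Works

Truthful approximation for MEDR was studied by Zhang et al. [2], and the theorem reproved here is due to Chen et al. [1]. Their argument shows that each rounded subroutine is bitonic, and then appeals to a minimization version of the composition theorem of Mu'alem and Nisan [4]. This method comes from Briest et al. [3], who use it for a broad class of pseudopolynomial algorithms. In our proof, Lemma 2 replaces both steps, and Lemma 1 replaces the analysis of the scale that matches the optimum.

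Babaioff et al. [5] give a different monotone FPTAS for welfare maximization in multi-unit auctions, and extend it to single-crossing domains. Their scale is derived from the largest value, which is a lower bound on the optimal welfare. Their monotonicity proof weighs the reward against the effect of a change of scale. In MEDR the largest bid is not a lower bound on the optimum, and in our proof no change of scale occurs. Our tie-breaker, by total size and then lexicographically, is the analogue of theirs. Grandoni et al. [7] obtain truthful approximation schemes for multiobjective problems from approximate Pareto sets.

The individual tools that we use are known. Dynamic programming over a geometric grid of partial sums appears in Erlebach et al. [6], and Rizzi and Tomescu [8] use floating-point arithmetic in an FPTAS for counting knapsack solutions. Deriving monotonicity from exact optimization with fixed tie-breaking is familiar from truthful scheduling [9], [10]. The passage from monotonicity and critical payments to truthfulness is the standard argument of Lehmann et al. [11], used also in [3], [4]. What we add is the observation that the geometric dynamic program, with a fixed tie-breaker, is already monotone. We know of no earlier proof of a truthful FPTAS for knapsack auctions that proceeds in this way.

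## VII. Conclusions

We have reproved the deterministic truthful FPTAS for MEDR with single-minded tenants, for costs that are zero or at least one, by minimizing a floating-point version of the social cost exactly. The proofs in Section III use only that the BES cost is a finite, nonnegative, nonincreasing function of the total size purchased. They therefore apply unchanged to any efficiently computable nonlinear storage cost with these properties. Multi-minded tenants, raised as an open problem in [1], are not covered by this argument.
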